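# PARTITIONED QUANTILE REGRESSION ON AN INTERVAL OF LEVELS: AN ORACLE PROPERTY IN EVERY DIMENSION WHEN THE NUISANCE IS NOT A LOCATION SHIFT

Claude

*Autonomous unpublished manuscript*

We study the quantile regression model $\theta(X)+m(Z)+g(X)^TW$ when $Z$ has any fixed dimension and $m$ is only Hölder continuous, with any positive exponent. The model is assumed to hold on an interval of quantile levels and to be infinitely differentiable in the level, with given smoothness bounds. The density of $(X,W)$ given $Z$ is known or estimable at nearly the parametric rate. Suppose that, at the level of interest, some derivative of $m$ with respect to the level depends on $Z$. We show that $\theta$, $g$ and their derivatives can then be estimated with the same first-order expansion as local polynomial quantile regression with $m$ known. The additive model, which has no $W$, is included. In contrast, once the dimension is large, no estimator attains the one-dimensional rate at every law under which $Z$ only shifts location. Both results concern fixed laws. The proof rests on a rigidity theorem for the distortions that small errors in $m$ produce in conditional quantiles.

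## 1. INTRODUCTION

Let $q(v|x,w,z)$ be the $v$-th quantile of $Y$ given $(X,W,Z)=(x,w,z)$. This paper concerns the model

$$q(v|x,w,z)=\theta(v,x)+m(v,z)+g(v,x)^Tw,\qquad v\in I, \tag{1.1}$$

where $X\in[0,1]$, $W\in[0,1]^p$, $Z\in[0,1]^d$, and $I\subset(0,1)$ is a compact interval with the level of interest $\tau$ in its interior. The case $p=0$ is the additive model. The targets are $\theta(\tau,\cdot)$, $g(\tau,\cdot)$ and their derivatives at a point $x_0\in(0,1)$.

Zhang (2017), building on Christopeit and Hoderlein (2006), proposed an estimator designed to converge at the one-dimensional rate whatever the dimension of $Z$, and to behave as though $m$ were known. The dimension returns, however, in the assumptions. His Assumption 3.5(ii) can hold only if the smoothness of $m$ exceeds $3(1+p+d)/2$. We ask whether the oracle property can hold with no relation at all between the smoothness of $m$ and $d$.

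The existing results that we know of do not answer this question. Lee (2003) has a requirement similar to Zhang's. Horowitz and Lee (2005) and Lee, Mammen, and Park (2010) take $m$ to be additive. First-order orthogonal moments generally ask for a nuisance rate of $n^{-1/4}$ in root-$n$ problems (Chernozhukov et al., 2018). Higher-order influence functions lower such thresholds, including for quantile treatment effects, but the thresholds remain proportional to $d$ (Robins et al., 2008; Zhang, Liu, and Zhang, 2026). In mean regression, a sufficiently regular design allows the smoothness of the nuisance to be almost dispensed with (Wahl, 2014), because the error in $m$ enters linearly. In quantile regression every power of that error contributes to the bias, even when the covariates are independent.

We find that the answer depends on how $Z$ acts on $Y$. Assume that (1.1) is infinitely differentiable in $v$, with given bounds, and that the density of $(X,W)$ given $Z$ is known or estimable at nearly the parametric rate. Let $m$ be Hölder in $z$ with any exponent $\varrho>0$.

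- If $\partial_v^km(\tau,z)$ depends on $z$ for some $k\ge1$, the oracle property holds for every $d$ and $\varrho$. It is enough that $Z$ affects the spread of $Y$ at the quantile of interest. Our estimator has the rate, leading bias and asymptotic variance of local polynomial quantile regression with $m$ known (Theorem 3.2).
- If $Z$ only shifts location, the curse of dimensionality remains. For every estimator of $\partial_x\theta(\tau,x_0)$ and every $b>4\varrho/d$, there is a fixed law of this kind at which the rate $n^{-b}$ fails (Theorem 4.1). The same is true if $Z$ affects the spread but (1.1) is assumed at one level only.

For models analytic in $v$, location shifts are exactly the laws that the first statement leaves out. Our assumptions on $m$ as a function of $z$ are much weaker than Zhang's, while those on the design and across levels are stronger. His empirical model (6.2) already imposes its functional form at several levels.

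Several ingredients have precedents. Expansions in the moments of a small error appear in Chesher (1991) and, for quantiles, in Gouriéroux, Laurent, and Scaillet (2000). Evdokimov and Zeleneev (2023) treat such moments as parameters. Removing nuisance bias to high order is the aim of Mackey, Syrgkanis, and Zadik (2018) and, in likelihood models, of Bonhomme, Jochmans, and Weidner (2024). Hausman et al. (2021) use restrictions across levels to identify a linear quantile model with a noisy outcome. The new ingredient here is a rigidity theorem, Lemma A.1, which needs neither a parametric likelihood nor a regressor that enters linearly.

Section 2 describes the estimator and Section 3 gives its large sample properties. Section 4 contains the negative results, and Section 5 concludes. Proofs are in the Appendix.

## 2. ESTIMATION PROCEDURE

Write $S=(X,W)$, $s=(x,w)$, $\tilde w=(1,w^T)^T$, $\Gamma=(\theta,g^T)^T$ and $\gamma(v,s)=\Gamma(v,x)^T\tilde w$. For $r>0$, the norm $\|\cdot\|_{C^r}$ bounds the derivatives up to order $r_0=\lceil r\rceil-1$ and the Hölder constant, of exponent $r-r_0$, of the last of them.

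Fix $r>1$, $\varrho\in(0,1]$ and finite positive constants $L_0,L_1,\dots$. Let $\mathcal F$ be the set of conditional distribution functions $F(y|s,z)$ that satisfy (1.1) with, for all $v\in I$ and $k\ge0$,

$$\|\partial_v^k\Gamma(v,\cdot)\|_{C^r}\le L_k,\qquad \|\partial_v^km(v,\cdot)\|_{C^\varrho}\le L_k,\qquad \partial_vq\ge 1/L_0,\qquad \int\gamma(v,s)\,ds=0.$$

The last condition is a normalization. Quantiles at levels outside $I$ are unrestricted.

To motivate the procedure, suppose that $S$ is independent of $Z$, which can be arranged by weighting. Pool the observations in a small cube around $z$. In that cube $m(\cdot,Z)=m(\cdot,z)+\mu$, where $\mu$ is a random function of $v$ of small size $\sigma$. Let $F_z$ be the pooled conditional distribution function, put $q_z(v,s)=q(v|s,z)$, and define

$$\Lambda_z\psi=\partial_v\left(\frac{\psi}{\partial_v\gamma(v,s)+\partial_vm(v,z)}\right). \tag{2.1}$$

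Lagrange's inversion formula gives, for every $N$,

$$\partial_vq_z\,\{v-F_z(q_z|s)\}=\sum_{k=0}^N\Lambda_z^kc_k+O(\sigma^{N+2}),\qquad c_k(v)=\frac{(-1)^k\,\mathrm E\,\mu(v)^{k+1}}{(k+1)!}.$$

The terms with $k\ge1$ generally depend on $s$, and they are the source of the bias. They can be mistaken for a change $\phi(v,s)$ in $\gamma$ if

$$\phi=\sum_{k=0}^N\Lambda_z^kc_{k,z}\quad\text{for every }z, \tag{2.2}$$

with functions $c_{k,z}$ of $v$ alone. Under a location shift, $\Lambda_z$ is the same for all $z$, so (2.2) has many solutions. We prove that under the following assumption every solution, taken as a power series at $\tau$, is constant in $s$. This holds for all $N$ and all $\gamma$.

**Assumption 2.1.** For some $k\ge1$, the function $z\mapsto\partial_v^km(\tau,z)$ is not constant.

The first stage uses this fact through a minimum distance criterion, related to the conditional Kolmogorov statistic of Andrews (1997). Take the first $n_1=\lfloor n/\log n\rfloor$ observations, and let $\hat f_{S|Z}$ be an estimate of the design density computed from them. For $\tilde F\in\mathcal F$, set

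$$D(\tilde F)=\sup_{y,J,B,R}|J|^{-1/2}\left|\frac1{n_1}\sum_{i\le n_1}1\{Z_i\in R\}\left[\frac{1\{S_i\in J\times B,\ Y_i\le y\}}{\hat f_{S|Z}(S_i|Z_i)}-\int_{J\times B}\tilde F(y|s,Z_i)\,ds\right]\right|.$$

Here $J\subset[0,1]$ ranges over intervals of length at least $(\log n_1)/n_1$, and $B\subset[0,1]^p$ and $R\subset[0,1]^d$ range over boxes. Let $\bar F\in\mathcal F$ be a measurable choice with $D(\bar F)\le\inf_{\mathcal F}D+1/n_1$. Denote its components by $\bar q,\bar\Gamma,\bar\gamma,\bar m$.

The second stage corrects the local behavior of $\bar\Gamma$ using residual signs. Let $K$ be a kernel and $P(u)=(1,u,\dots,u^{r_0})^T$. For an integer $0\le j<r$, let $K_j(u)$ be $j!$ times the coordinate of $(\int PP^TK)^{-1}P(u)K(u)$ that corresponds to $u^j$. Put $K_{j,h}(x)=h^{-1-j}K_j((x-x_0)/h)$, so that

$$\int K_{j,h}\psi=\psi^{(j)}(x_0)+O(\|\psi\|_{C^r}h^{r-j}). \tag{2.3}$$

Given bandwidths $h<H$, we estimate $\partial_x^j\Gamma(\tau,x_0)$ by

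$$\hat\Gamma_j=\int K_{j,h}(x)\bar\Gamma(\tau,x)\,dx+\frac{\hat M^{-1}}{n-n_1}\sum_{i>n_1}(K_{j,h}-K_{j,H})(X_i)\,\tilde W_i\big(\tau-1\{Y_i\le\bar q(\tau|S_i,Z_i)\}\big), \tag{2.4}$$

where

$$\hat M=\frac1{n_1}\sum_{i\le n_1}\int\tilde w\tilde w^T\,\frac{\hat f_{S|Z}(x_0,w|Z_i)}{\partial_v\bar q(\tau|x_0,w,Z_i)}\,dw.$$

**Remark 2.1.** The estimate $\bar m$ may converge very slowly, so the signs in (2.4) are biased. That bias is smooth in $x$, and the difference of kernels removes it. The information removed along with it is supplied by the first stage.

**Remark 2.2.** Censoring $Y$ at fixed points that lie strictly below and above all the quantiles in (1.1) leaves those quantiles unchanged. Since $\mathcal F$ does not restrict the tails, the results below apply directly to such censored data.

## 3. LARGE SAMPLE PROPERTIES

**Assumption 3.1.** The observations are i.i.d., and the conditional distribution $F$ of $Y$ given $(S,Z)$ belongs to $\mathcal F$.

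**Assumption 3.2.** The densities $f_Z$ and $f_{S|Z}$ are bounded and bounded away from zero on their unit cubes, and $\sup_{w,z}\|f_{S|Z}(\cdot,w|z)\|_{C^r}<\infty$. For every $\epsilon>0$, $\|\hat f_{S|Z}-f_{S|Z}\|_\infty=O_p(n^{-1/2+\epsilon})$.

**Assumption 3.3.** $K$ is a Lipschitz probability density supported on $[-1,1]$. The bandwidths satisfy $h\asymp n^{-1/(2r+1)}$ and $H=hn^{a/(2r)}$, where $a=\varrho/\{4(\varrho+1+p+d)\}$.

The rate in Assumption 3.2 is available when $f_{S|Z}$ is known, as in an experiment, or belongs to a regular parametric family. It is also available when $(S,Z)$ has an infinitely differentiable density with given derivative bounds. No assumption links $\varrho$ to $d$.

**THEOREM 3.1.** *Under Assumptions 2.1, 3.1 and 3.2, for every $\epsilon>0$,*

$$\sup_{J}|J|^{-1/2}\left|\int_J\{\bar\Gamma(\tau,x)-\Gamma(\tau,x)\}\,dx\right|=O_p(n^{-1/2+\epsilon}),$$

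*where $J$ ranges over all subintervals of $[0,1]$, and*

$$\|\bar\Gamma(\tau,\cdot)-\Gamma(\tau,\cdot)\|_\infty=O_p(n^{-r/(2r+1)+\epsilon}).$$

To define the oracle, let $\rho_\tau$ be the check function and minimize

$$\sum_{i=1}^nK\left(\frac{X_i-x_0}{h}\right)\rho_\tau\big(Y_i-m(\tau,Z_i)-Q(X_i)^T\tilde W_i\big)$$

over vectors $Q$ of polynomials of degree at most $r_0$. Let $\Gamma_j^{\rm or}$ be the $j$-th derivative of a minimizer at $x_0$. Put

$$M(x)=\mathrm E\int\tilde w\tilde w^T\frac{f_{S|Z}(x,w|Z)}{\partial_vq(\tau|x,w,Z)}\,dw,\qquad M=M(x_0),\qquad \Sigma=\mathrm E\int\tilde w\tilde w^Tf_{S|Z}(x_0,w|Z)\,dw.$$

**THEOREM 3.2.** *Let $d\ge1$, $p\ge0$, $\varrho\in(0,1]$ and $r>1$ be arbitrary. Under Assumptions 2.1 and 3.1–3.3, for every integer $0\le j<r$,*

$$\sqrt{nh^{2j+1}}\,\big(\hat\Gamma_j-\Gamma_j^{\rm or}\big)\to^p0.$$

*Moreover, with $B_j=\int K_{j,h}\Gamma(\tau,\cdot)-\partial_x^j\Gamma(\tau,x_0)=O(h^{r-j})$,*

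$$\sqrt{nh^{2j+1}}\,\big(\hat\Gamma_j-\partial_x^j\Gamma(\tau,x_0)-B_j\big)\to^d\mathcal N\left(0,\ \tau(1-\tau)\Big(\int K_j^2\Big)M^{-1}\Sigma M^{-1}\right).$$

For example, let $Y=\theta_0(X)+m_0(Z)+\{\sigma_1(X)+\sigma_2(Z)\}\varepsilon$, where $\varepsilon$ is independent of the covariates and has a smooth positive density. Let $\theta_0,\sigma_1\in C^r$ and $m_0,\sigma_2\in C^\varrho$, with $\sigma_1+\sigma_2>0$. This law belongs to $\mathcal F$ for suitable $L_k$, and Assumption 2.1 says only that $\sigma_2$ is not constant.

## 4. LOCATION SHIFTS AND SINGLE LEVELS

Theorems 3.1 and 3.2 hold at each fixed law. The next result is stated in the same sense, so the contrast does not come from comparing pointwise with minimax rates.

**THEOREM 4.1.** *Let $(S,Z)$ be uniformly distributed, let the constants $L_k$ be sufficiently large, and let $b>4\varrho/d$. Let $T_n$ be any sequence of estimators.*

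*(i) There is a fixed $F\in\mathcal F$ with $g=0$ and $m(v,z)=m_1(v)+m_2(z)$ such that*

$$\limsup_{n\to\infty}\ \Pr\big(|T_n-\partial_x\theta(\tau,x_0)|\ge n^{-b}\big)\ge1/2. \tag{4.1}$$

*(ii) There is a fixed law satisfying (4.1) whose quantile function has the form (1.1) at $v=\tau$, with $\theta(\tau,\cdot)\in C^r$ and $m(\tau,\cdot)\in C^\varrho$. This quantile function is smooth in $v$ near $\tau$, and $\partial_vq(\tau|s,z)$ depends on $z$.*

The oracle rate for $\partial_x\theta(\tau,x_0)$ is $n^{-(r-1)/(2r+1)}$. It therefore fails in both cases when $d>4\varrho(2r+1)/(r-1)$. Neither Assumption 2.1 nor the interval of levels can be dropped from Theorem 3.2.

## 5. CONCLUSION

When the partitioned model holds smoothly across levels and the design is sufficiently regular, the oracle property needs no smoothness of the nuisance function beyond Hölder continuity, provided that Assumption 2.1 holds. The curse of dimensionality survives in the seemingly simplest case, where the controls only shift location.

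We have not proved uniformity in the law, and the constants in the proof are not explicit. The first stage is a minimization over an infinite-dimensional class, for which we give no algorithm. Quantitative and computable versions remain open.

## REFERENCES

Andrews, D.W.K. (1997) A conditional Kolmogorov test. *Econometrica* 65, 1097–1128.

Bonhomme, S., K. Jochmans, & M. Weidner (2024) A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, revised 2026.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, & J. Robins (2018) Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

Chesher, A. (1991) The effect of measurement error. *Biometrika* 78, 451–462.

Christopeit, N. & S. Hoderlein (2006) Local partitioned regression. *Econometrica* 74, 787–817.

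Evdokimov, K. & A. Zeleneev (2023) Simple estimation of semiparametric models with measurement errors. Working paper.

Gouriéroux, C., J.P. Laurent, & O. Scaillet (2000) Sensitivity analysis of values at risk. *Journal of Empirical Finance* 7, 225–245.

Hausman, J., H. Liu, Y. Luo, & C. Palmer (2021) Errors in the dependent variable of quantile regression models. *Econometrica* 89, 849–873.

Hjort, N.L. & D. Pollard (1993) Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Horowitz, J.L. & S. Lee (2005) Nonparametric estimation of an additive quantile regression model. *Journal of the American Statistical Association* 100, 1238–1249.

Lee, S. (2003) Efficient semiparametric estimation of a partially linear quantile regression model. *Econometric Theory* 19, 1–31.

Lee, Y.K., E. Mammen, & B.U. Park (2010) Backfitting and smooth backfitting for additive quantile models. *Annals of Statistics* 38, 2857–2883.

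Mackey, L., V. Syrgkanis, & I. Zadik (2018) Orthogonal machine learning: Power and limitations. *Proceedings of the 35th International Conference on Machine Learning*.

Robins, J., L. Li, E. Tchetgen, & A. van der Vaart (2008) Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Wahl, M. (2014) A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

Zhang, Y., L. Liu, & Z. Zhang (2026) Higher-order debiased estimators for general treatment models. arXiv:2606.01706.

Zhang, Z. (2017) Local partitioned quantile regression. *Econometric Theory* 33, 1081–1120.

## APPENDIX: Proofs

Constants $c,C$ may depend on the true law, on $\epsilon$ and on orders of differentiation, but not on $n$. For a function of $s$, let

$$\|\psi\|_*=\sup_{J,B}|J|^{-1/2}\left|\int_{J\times B}\psi\right|,$$

with the supremum over all intervals and boxes. Then $|\int\psi|\le\|\psi\|_*\le\|\psi\|_\infty$. For a function of $(v,s)$, put $\|\psi\|_l=\max_{i\le l}\|\partial_v^i\psi(\tau,\cdot)\|_*$.

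Let $\|\chi\|_{\rm mix}=\sum_A\|\partial_A\chi\|_\infty$, where $A$ ranges over subsets of the coordinates of $s$ and $\partial_A$ differentiates once in each. We have $\chi(s)=\sum_A\int\partial_A\chi(u_A,0)1\{u_A\le s_A\}\,du_A$, and multiplication by the indicator of a box does not increase $\|\cdot\|_*$. Hence

$$\|\chi\psi\|_*\le\|\chi\|_{\rm mix}\|\psi\|_*. \tag{A.1}$$

**LEMMA A.1 (Rigidity).** *Let $\mathbb K\subset\mathbb E$ be fields of characteristic zero, with $\mathbb K$ algebraically closed. Let $\partial$ be a derivation of $\mathbb E$ with $\partial\mathbb K\subset\mathbb K$. Let $t,\phi\in\mathbb E$, and write $\Lambda_\alpha\psi=\partial\{\psi/(t-\alpha)\}$. Suppose that, for some $N$ and infinitely many $\alpha\in\mathbb K\setminus\{t\}$,*

$$\phi=\sum_{k=0}^N\Lambda_\alpha^kc_k, \tag{A.2}$$

*where the $c_k\in\mathbb K$ may depend on $\alpha$. Then $\phi\in\mathbb K$.*

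**Proof.** Suppose that $\phi\notin\mathbb K$. Then $t\notin\mathbb K$, so $t$ is transcendental over $\mathbb K$. After passing to an infinite subset of the $\alpha$'s and reducing $N$, we may assume that $N\ge1$ and $c_N\ne0$ for each $\alpha$. We discard finitely many $\alpha$'s whenever convenient.

*Step 1: $t$ and the $\alpha$'s solve a common first-order equation.* With $f=1/(t-\alpha)$,

$$\Lambda_\alpha(\psi f^i)=(\partial\psi)f^{i+1}-(i+1)\psi\,(\partial t-\partial\alpha)f^{i+2}.$$

So the right side of (A.2) is a polynomial in $f$ with coefficients in $\mathcal A=\mathbb K[t,\partial t,\dots,\partial^Nt,\phi]$. Its highest term is a nonzero integer times $c_N(\partial t-\partial\alpha)^Nf^{2N}$. Multiplying (A.2) by $(t-\alpha)^{2N}$ gives

$$(\partial t-\partial\alpha)^N\in(t-\alpha)\mathcal A. \tag{A.3}$$

Map the irreducible affine variety with coordinate ring $\mathcal A$ to $\mathbb K^2$ by $(t,\partial t)$. By (A.3), the only possible image point with first coordinate $\alpha$ is $(\alpha,\partial\alpha)$.

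By Chevalley's theorem, the image contains a dense open subset of its Zariski closure. Since $t$ is transcendental, that closure is the plane or an irreducible curve of degree $e\ge1$ in the second coordinate. Above all but finitely many first coordinates, the image has infinitely many points in the first case and exactly $e$ points in the second. So the closure is a curve with $e=1$. Thus there is a rational function $T$ over $\mathbb K$ with

$$\partial t=T(t),\qquad \partial\alpha=T(\alpha).$$

The field $\mathbb K(t)$ is therefore stable under $\partial$ and contains $\phi$. We may assume that $\alpha\neq0$ and that $\alpha$ is not a pole of $T$ or $\phi$. Evaluation at $t=\alpha$ commutes with $\partial$. Below, primes denote derivatives in $t$.

*Step 2: the pole at $\alpha$ must cancel.* If $\psi$ has no pole at $\alpha$, then

$$\Lambda_\alpha(\psi f^{j-1})=f^j\left\{\partial\psi-j\,\frac{T(t)-T(\alpha)}{t-\alpha}\,\psi\right\}.$$

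Hence $\Lambda_\alpha^kc_k$ has a pole of order at most $k$ at $\alpha$. The coefficient of $f^N$ in (A.2) must vanish, which gives

$$(\partial-NT'(\alpha))\cdots(\partial-2T'(\alpha))(\partial-T'(\alpha))\,c_N=0.$$

In particular, if $c_N=U(\alpha)$ for a single rational function $U$ and infinitely many $\alpha$, then

$$(\partial-NT')\cdots(\partial-T')\,U=0\quad\text{in }\mathbb K(t). \tag{A.4}$$

We now rule out every possible $T$.

*Step 3: $T$ has a finite pole.* Let its leading term at the pole $b$ be $\beta(t-b)^{-\nu}$, with $\nu\ge1$. By induction, for $k\ge1$ and $0\ne c\in\mathbb K$, the leading term of $\Lambda_\alpha^kc$ at $b$ is a nonzero integer times

$$c\,\beta^k(b-\alpha)^{-k-1}(t-b)^{1-k(\nu+1)}.$$

The integer and the leading term of $\phi$ do not depend on $\alpha$. So $c_N=U(\alpha)$ with $U=\kappa(t-b)^{N+1}$ and a fixed $\kappa\neq0$.

The operator $\partial-jT'$ multiplies a leading term of exponent $e$ by $(e+j\nu)\beta(t-b)^{-\nu-1}$. At the $j$-th step in (A.4), $e=N+1-(j-1)(\nu+1)$, so $e+j\nu=N+2-j+\nu>0$. The left side of (A.4) is therefore nonzero, a contradiction.

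Hence $T$ is a polynomial. By (A.2), $\phi$ can have a finite pole only at $\alpha$, so $\phi$ is a polynomial too.

*Step 4: $\deg T\le2$.* In this case $\Lambda_\alpha$ preserves the rational functions with no pole at infinity. So $\phi\in\mathbb K$, a contradiction.

*Step 5: $\deg T=\nu\ge4$.* Let $\beta$ be the leading coefficient of $T$. At infinity, $\Lambda_\alpha$ multiplies a leading term of exponent $e\neq1$ by $(e-1)\beta t^{\nu-2}$. The exponents $0,\nu-2,2(\nu-2),\dots$ avoid 1. So the leading term of $\phi$ is a fixed nonzero multiple of $c_Nt^{N(\nu-2)}$, and $c_N$ does not depend on $\alpha$.

Take $U=c_N$ in (A.4). The $j$-th operator multiplies the leading term by $\{(j-1)(\nu-1)-j\nu\}\beta t^{\nu-1}\ne0$. This is again a contradiction.

*Step 6: $\deg T=3$.* Let $\beta$ be the leading coefficient and $\mathcal D=f\partial$. Then

$$\mathcal Df=-T'(\alpha)f^2-\tfrac12T''(\alpha)f-\beta.$$

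Thus $\mathcal D$ maps $\mathbb K[f]$ into itself and raises degrees by at most one. Since $f\Lambda_\alpha^kc=\mathcal D^k(fc)$, equation (A.2) gives

$$f\phi=fc_0+\mathcal D\sum_{j=0}^Np_jf^j,\qquad p_j\in\mathbb K.$$

The right side has no pole at infinity, so $\phi=\kappa t+\kappa_0$ with $\kappa\ne0$. Compare the coefficients of $f^0$ and of $f^{j+1}$ for $1\le j\le N$. With $p_{N+1}=p_{N+2}=0$, this yields $p_1=-\kappa/\beta$ and

$$\partial p_j=jT'(\alpha)p_j+\tfrac12(j+1)T''(\alpha)p_{j+1}+(j+2)\beta p_{j+2}.$$

Put $\xi_j=\alpha^{1-j}p_j$ and $\xi=(\xi_1,\dots,\xi_N)^T$. Note that $\xi_1\ne0$ does not depend on $\alpha$. The system becomes $(\beta\alpha^2)^{-1}\partial\xi=A(\alpha)\xi$. Here $A(t)$ is a matrix of polynomials in $1/t$, and the nonzero entries of $A_\infty=A(\infty)$ are

$$(A_\infty)_{jj}=2j+1,\qquad (A_\infty)_{j,j+1}=3(j+1),\qquad (A_\infty)_{j,j+2}=j+2.$$

The eigenvalues of $A_\infty$ are distinct and nonzero. The eigenvector $x$ for $2i+1$ with $x_i=1$ has $x_j=0$ for $j>i$, and

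$$2(i-j)x_j=3(j+1)x_{j+1}+(j+2)x_{j+2}\qquad(j<i).$$

Its first coordinate is therefore a positive rational number. By Vandermonde's determinant, the rows $e_1^TA_\infty^l$, $1\le l\le N$, are linearly independent.

The derivation $\delta=(\beta t^2)^{-1}\partial$ maps $\mathbb K[1/t]$ into $t^{-1}\mathbb K[1/t]$. Define rows $R_0=e_1^T$ and $R_{l+1}=\delta R_l+R_lA(t)$, and scalars $\eta_l=\delta^l\xi_1$. By induction, $\eta_l(\alpha)=R_l(\alpha)\xi$. So the determinant with rows $(R_l,\eta_l)$, $0\le l\le N$, vanishes at infinitely many $\alpha$, and hence identically.

At infinity, however, $R_l=e_1^TA_\infty^l$, $\eta_0=\xi_1\neq0$ and $\eta_l=0$ for $l\ge1$. The determinant is nonzero there. This contradiction completes the proof. ■

By Assumption 2.1 and continuity, we can fix points $z_1,z_2,\dots$ at which the Taylor series of $\partial_vm(\cdot,z_j)$ at $\tau$ are pairwise distinct. For a vector $c=(c_0,\dots,c_N)$ of functions of $v$, write $\mathcal L_jc=\sum_{k=0}^N\Lambda_{z_j}^kc_k$, with $\Lambda_{z_j}$ defined by (2.1) at the true law.

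**LEMMA A.2.** *For all $N$ and $l$ there are $l'$ and $C$ such that*

$$\|\phi\|_l\le C\max_{j\le l'}\|\phi-\mathcal L_jc^j\|_{l'}.$$

*This holds for all smooth vectors $c^1,\dots,c^{l'}$ and all $\phi$ that are smooth in $v$, with derivatives continuous in $(v,s)$, and satisfy $\int\phi(v,s)\,ds=0$ for all $v$.*

**Proof.** Replace functions of $v$ by their formal Taylor series in $u=v-\tau$.

First suppose that formal series $c^1,c^2,\dots$ make $\mathcal L_jc^j$ equal to one and the same series $\psi^s$ for all $j$. We claim that $\psi^s$ does not depend on $s$. Otherwise, since its coefficients are continuous in $s$, there are $s_1,s_2,\dots$ with pairwise distinct $\psi^{s_i}$.

Let $\mathbb K$ be the algebraic closure of $\mathbb C((u))$, with the derivation that extends $d/du$. Let $\mathbb E$ be the field of sequences in $\mathbb K$ modulo a nonprincipal ultrafilter, with the termwise derivation. Let $t\in\mathbb E$ be the class of the sequence of series $\partial_v\gamma(\cdot,s_i)$, and let $\psi$ be the class of $(\psi^{s_i})$. Then $\psi\notin\mathbb K$, yet $\psi$ satisfies (A.2) for each $\alpha=-\partial_vm(\cdot,z_j)$. This contradicts Lemma A.1 and proves the claim. If also $\int\psi^s\,ds=0$, then $\psi^s=0$.

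Next, $\mathcal L_jc$ modulo $u^{i+1}$ depends only on $c$ modulo $u^{i+N+1}$. Let $\mathcal U_i$ be the finite-dimensional space of tuples $(c^1,\dots,c^i)$, taken modulo $u^{i+N+1}$, that satisfy

$$\mathcal L_jc^j-\mathcal L_1c^1\equiv0\quad(j\le i),\qquad \int\mathcal L_1c^1\,ds\equiv0\pmod{u^{i+1}}. \tag{A.5}$$

For fixed $i$, the images in $\mathcal U_i$ of the spaces $\mathcal U_{i'}$ under truncation decrease with $i'$, so they stabilize. The stable images map onto one another. Hence each element of a stable image extends to an exact formal solution. By the claim, there is $l'\ge l$ such that (A.5) with $i=l'$ implies $\mathcal L_1c^1\equiv0$ modulo $u^{l+1}$.

On a finite-dimensional space, a linear map that vanishes on the kernel of another is bounded in norm by a multiple of it. Thus $\|\mathcal L_1c^1\|_l$ is at most $C$ times the largest $\|\cdot\|_{l'}$ norm of the left sides in (A.5). Each of these norms is at most $2\max_{j\le l'}\|\phi-\mathcal L_jc^j\|_{l'}$. The triangle inequality finishes the proof. ■

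In the next lemma and in the proof of Theorem 3.1, we write $n$ for $n_1$.

**LEMMA A.3.** *For every $\epsilon>0$, with probability tending to one:*

*(a) $\sup_{y,R}\big\|n^{-1}\sum_i1\{Z_i\in R\}(\bar F-F)(y|\cdot,Z_i)\big\|_*\le n^{-1/2+\epsilon}$;*

*(b) every box $R$ of volume at least $n^{-1/3}$ contains at least $cn|R|$ of the $Z_i$;*

*(c) $|\bar m-m|+|\bar\Gamma-\Gamma|\le Cn^{-a}$, uniformly over $v\in I$ and the covariates.*

**Proof.** Consider $D(F)$ with the true design density. Its two sample averages have the same expectation. Each averages variables in $[0,C]$ with mean at most $C|J|$, and each is monotone in $J,B,R,y$.

Place the endpoints of $J,B,R$ on a grid of mesh $1/n$, and use open and closed half-lines at the $i/n$-quantiles of $Y$. This sandwiches each average between members of a family of polynomial size whose expectations differ by $O(1/n)$. Bernstein's inequality and a union bound give deviations of at most $C\sqrt{|J|\log n/n}$. The same argument proves (b) and bounds the fraction of $X_i$ in $J$ by $C|J|$.

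Using $\hat f_{S|Z}$ therefore adds $O_p(\|\hat f_{S|Z}-f_{S|Z}\|_\infty)$ to $D(F)$. Since $D(\bar F)\le D(F)+1/n$, the triangle inequality gives (a). Intervals shorter than $(\log n)/n$ contribute at most $\sqrt{(\log n)/n}$.

For (c), put $\eta=n^{-a}/4$ and suppose that $\bar q-q>4\eta$ at some $(v,s,z)$. By Hölder continuity, there are a number $y$ and a covariate cube of side $c\eta^{1/\varrho}$ on which $q(v|\cdot)\le y-\eta$ and $\bar q(v|\cdot)\ge y+\eta$.

Both quantile functions are Lipschitz in the level. If $v\le\tau$, it follows that $F(y|\cdot)\ge v+c\eta$ and $\bar F(y|\cdot)\le v$ on the cube. If $v>\tau$, then $F(y|\cdot)\ge v$ and $\bar F(y|\cdot)\le v-c\eta$. By (b), the left side of (a) is at least

$$c\,\eta^{1+(1+p+d)/\varrho}\ge cn^{-1/4}.$$

This contradicts (a) with $\epsilon=1/8$. The opposite sign is symmetric, so $|\bar q-q|\le n^{-a}$. Finally, $\bar m-m=\int(\bar q-q)\,ds$, and $\bar\gamma-\gamma$ is affine in $w$. This gives (c). ■

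**Proof of Theorem 3.1.** Fix a small $\epsilon>0$ and work on the event of Lemma A.3. Put $\phi=\bar\gamma-\gamma$ and $\sigma=n^{-\epsilon\varrho}$, and fix $N$ with $\sigma^N\le n^{-1/2}$. Let $R_j\subset[0,1]^d$ be a cube of side $n^{-\epsilon}$ containing $z_j$, and let $\mathrm{av}_j$ denote the average over the sample points $Z_i\in R_j$. Define

$$q_j(v,s)=q(v|s,z_j),\qquad G_j(y,s)=\mathrm{av}_j(\bar F-F)(y|s,Z_i).$$

Only finitely many $j$, in a number independent of $n$, will be used.

*Step 1: the fit along the quantile surface.* Lemma A.3 gives $\sup_y\|G_j(y,\cdot)\|_*\le Cn^{-1/2+(d+1)\epsilon}$. On a fixed neighborhood of $y_s=q_j(\tau,s)$, each $y$-derivative of $G_j$ is bounded.

Let $\omega$ be a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,A$. Then

$$\partial_y^iG_j(y_s,s)=(-1)^ib^{-1-i}\int G_j(y,s)\,\omega^{(i)}\Big(\frac{y-y_s}{b}\Big)dy+O(b^A).$$

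The integral runs over a bounded set, and the multiplier of $G_j$ has mixed norm at most $Cb^{-i-p-2}$. Take $b=n^{-\epsilon/(i+p+2)}$ and $A$ large. By (A.1) and the chain rule, for every $l$,

$$\|\partial_vq_j\cdot G_j(q_j,\cdot)\|_l\le C\delta_n,\qquad \delta_n=n^{-1/2+(d+2)\epsilon}. \tag{A.6}$$

*Step 2: expansion.* For $Z_i\in R_j$, the true and fitted quantile functions are $q_j+\mu_i$ and $q_j+\bar\mu_i+\phi$, where

$$\mu_i=m(\cdot,Z_i)-m(\cdot,z_j),\qquad \bar\mu_i=\bar m(\cdot,Z_i)-m(\cdot,z_j).$$

We use the interpolation inequality $\|\psi^{(k)}\|_\infty\le C\|\psi\|_\infty^{1-k/t}\|\psi\|_{C^t}^{k/t}$, valid for $k<t$. Applied in $v$, it shows with Lemma A.3(c) that each $v$-derivative of $\bar m-m$ and $\bar\Gamma-\Gamma$ is $O(n^{-a/2})$. Applied then in $x$, it gives $\partial_x\partial_v^k(\bar\Gamma-\Gamma)=O(n^{-a(r-1)/(2r)})$. For small $\epsilon$, each $v$-derivative of $\mu_i$, $\bar\mu_i$ and $\phi$ therefore has mixed norm $O(\sigma)$.

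Let $e$ be $\mu_i$ or $\bar\mu_i+\phi$, and let $F_\lambda$ be the inverse of $v\mapsto q_j+\lambda e$, for $0\le\lambda\le1$. Implicit differentiation gives $\partial_\lambda F_\lambda=-e(F_\lambda)\partial_yF_\lambda$, and by induction

$$\partial_\lambda^kF_\lambda=(-1)^k\partial_y^{k-1}\{e(F_\lambda)^k\partial_yF_\lambda\}.$$

This expression and each of its $y$-derivatives are $O(\sigma^k)$. Apply Taylor's formula in $\lambda$ at $y=q_j(v,s)$, where $\partial_y=(\partial_vq_j)^{-1}\partial_v$. For $v$ near $\tau$ we obtain

$$\partial_vq_j\,\{v-F_1(q_j)\}=\sum_{k=0}^N\frac{(-1)^k}{(k+1)!}\Lambda_{z_j}^k(e^{k+1})+O(\sigma^{N+2}).$$

The same remainder bound holds for each $v$-derivative. Subtracting the two expansions and averaging gives

$$-\partial_vq_j\cdot G_j(q_j,\cdot)=\phi-\mathcal L_jc^j+\sum_{k=1}^N\Lambda_{z_j}^k(a_{jk}\phi)+O(\sigma^{N+2}), \tag{A.7}$$

where

$$c^j_k=\frac{(-1)^k}{(k+1)!}\,\mathrm{av}_j(\mu_i^{k+1}-\bar\mu_i^{k+1}),\qquad a_{jk}=\frac{(-1)^k}{(k+1)!}\,\mathrm{av}_j\sum_{t=0}^k(\bar\mu_i+\phi)^t\bar\mu_i^{k-t}.$$

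The $c_k^j$ depend only on $v$. For $k\ge1$, each $v$-derivative of $a_{jk}$ has mixed norm $O(\sigma)$.

*Step 3: iteration.* By (A.1), (A.6), (A.7) and Lemma A.2, for every $l$ there is $l'$ with

$$\|\phi\|_l\le C\big(\delta_n+\sigma\|\phi\|_{l'+N}\big).$$

Start at $l=0$ and apply this inequality $N$ times. The last norm is bounded, by the definition of $\mathcal F$. Hence $\|\phi(\tau,\cdot)\|_*\le C(\delta_n+\sigma^N)\le C\delta_n$.

Write $\Phi=\bar\Gamma(\tau,\cdot)-\Gamma(\tau,\cdot)$. Integrals of $\phi(\tau,\cdot)$ over $J\times B$, for $p+1$ fixed boxes $B$ with affinely independent centers, determine $\int_J\Phi$ linearly. Since $\epsilon$ is arbitrary, the first assertion follows.

For the second, use a kernel of bounded variation and bandwidth $b$ that reproduces polynomials of degree $r_0$, one-sided near the boundary. Integration by parts gives $\|\Phi\|_\infty\le C(b^{-1/2}\delta_n+b^r)$. Take $b=n^{-1/(2r+1)}$. ■

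**Proof of Theorem 3.2.** Now $n$ is again the full sample size. Put $U_i=Y_i-q(\tau|S_i,Z_i)$ and $\varepsilon_j=(nh^{2j+1})^{-1/2}\asymp h^{r-j}$. We show that both estimators equal

$$\int K_{j,h}\Gamma(\tau,\cdot)+\frac{M^{-1}}n\sum_{i=1}^nK_{j,h}(X_i)\tilde W_i\big(\tau-1\{U_i\le0\}\big)+o_p(\varepsilon_j). \tag{A.8}$$

The Lindeberg central limit theorem then gives the stated limit.

*The feasible estimator.* Condition on the first stage. Put $\Delta=n_1^{-a}$ and $\mu=\bar m(\tau,\cdot)-m(\tau,\cdot)$, and let $\Phi$ be as above. Let $F_U$ and $f_U$ be the conditional distribution function and density of $U$. Near zero, $f_U(u|x,w,z)$ is Lipschitz in $u$. By the implicit function theorem, it also has uniformly bounded $C^r$ norm in $x$. Therefore

$$b(x)=\mathrm E\int\tilde w\,\{\tau-F_U(\mu(Z)|x,w,Z)\}\,f_{S|Z}(x,w|Z)\,dw$$

satisfies $\|b\|_{C^r}\le C\Delta$. The conditional mean of the average in (2.4) is

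$$\int(K_{j,h}-K_{j,H})(x)\,\big\{b(x)-M(x)\Phi(x)+O(\Delta\|\Phi\|_\infty)\big\}\,dx.$$

By (2.3), the contribution of $b$ is $O(\Delta H^{r-j})=o(\varepsilon_j)$.

Next, $M(x)$ is Lipschitz, and $\hat M-M=O_p(\Delta^{1/2})$ by the interpolation bound above. After multiplication by $\hat M^{-1}$, the other terms equal

$$-\int K_{j,h}\Phi+\int K_{j,H}\Phi+O_p\big(h^{-j}\|\Phi\|_\infty(H+\Delta^{1/2})\big).$$

Both $H$ and $\Delta$ decay polynomially, so the last term is $o_p(\varepsilon_j)$ by Theorem 3.1. That theorem and integration by parts also give $\int K_{j,H}\Phi=O_p(n^{-1/2+\epsilon}H^{-j-1/2})$, which is $o_p(\varepsilon_j)$ for small $\epsilon$. The first term converts $\int K_{j,h}\bar\Gamma$ into $\int K_{j,h}\Gamma$.

In the centered part of the average, the contribution of $K_{j,H}$ has variance $O(n^{-1}H^{-2j-1})=o(\varepsilon_j^2)$. Replacing the indicator by $1\{U_i\le0\}$ makes an error of variance $O(\Delta\varepsilon_j^2)$. Restoring the $n_1=o(n)$ omitted observations changes the average by $o_p(\varepsilon_j)$. This proves (A.8) for $\hat\Gamma_j$.

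*The oracle.* Let $Q_0$ be the Taylor polynomial of degree $r_0$ of $\Gamma(\tau,\cdot)$ at $x_0$. Put

$$u_i=\frac{X_i-x_0}{h},\qquad \zeta_i=P(u_i)\otimes\tilde W_i,\qquad r_i=\{\Gamma(\tau,X_i)-Q_0(X_i)\}^T\tilde W_i.$$

Then $r_i=O(h^r)$ when $|u_i|\le1$. Parametrize $Q$ by $(Q-Q_0)(X_i)^T\tilde W_i=\zeta_i^T\beta/\sqrt{nh}$, and use the identity

$$\rho_\tau(u-t)-\rho_\tau(u)=-t(\tau-1\{u\le0\})+\int_0^t(1\{u\le y\}-1\{u\le0\})\,dy.$$

For fixed $\beta$, the weighted sum of the integral terms has mean tending to $\frac12\beta^TV\beta$, where $V=(\int PP^TK)\otimes M$. Its variance is $O((nh)^{-1/2})$. The linear term is $-\beta^T\xi_n$, where

$$\xi_n=\frac1{\sqrt{nh}}\sum_iK(u_i)\zeta_i\big(\tau-1\{U_i+r_i\le0\}\big)=O_p(1).$$

A convex criterion with such a pointwise expansion and positive definite $V$ has minimizers $V^{-1}\xi_n+o_p(1)$ (Hjort and Pollard, 1993). Dropping $r_i$ from the centered part of $\xi_n$ costs $o_p(1)$, and

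$$\mathrm E\xi_n=\sqrt{nh}\int K(u)P(u)\otimes M\{\Gamma(\tau,\cdot)-Q_0\}(x_0+hu)\,du+o(1).$$

Since $\int K_{j,h}Q_0=Q_0^{(j)}(x_0)$, this proves (A.8) for $\Gamma_j^{\rm or}$. ■

**Proof of Theorem 4.1.** (i) Put $n_j=2^{2^j}$, $\ell_j=n_j^{-2/d}/j$ and $\sigma_j=c2^{-j}\ell_j^\varrho$. Choose $c$ so small that $2\sum_j\sigma_j<\log(1/\max I)$. Let $\chi$ be a Lipschitz function equal to one on $[0,1]^d$ and supported in $[-1,2]^d$. Define

$$\xi_j(z)=\sigma_j\cos\Big(\sum_{k\in\mathbb Z^d}\omega_{jk}\,\chi(z/\ell_j-k)\Big),\qquad \omega_{jk}\in[0,2\pi].$$

Then $\|\xi_j\|_{C^\varrho}\le C2^{-j}$. For a sequence $e_j\in\{0,1\}$, let

$$Y=\frac{\log V}{1+X}+\sum_je_j\xi_j(Z)+\sum_j(1-e_j)\sigma_j\cos\Omega_j.$$

Here $V$ is uniform on $(0,1)$ and the $\Omega_j$ are uniform on $[0,2\pi]$. They are independent of each other and of the covariates, and are drawn anew for each observation.

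Put $\psi(u)=\log\mathrm E\,e^{u\cos\Omega_1}=u^2/4+O(u^4)$. Direct calculation of the distribution function gives, for $v\in I$,

$$q(v|s,z)=\frac{\log v-\sum_j(1-e_j)\psi((1+x)\sigma_j)}{1+x}+\sum_je_j\xi_j(z).$$

Move the mean over $x$ of the first term into $m$. Each such law is then a location-shift member of $\mathcal F$, provided that the $L_k$ are large enough. The target $\partial_x\theta(\tau,x_0)$ does not depend on the $\omega_{jk}$. Switching $e_j$ changes it by

$$(1+o(1))\sigma_j^2/4=n_j^{-4\varrho/d-o(1)},$$

which exceeds $2n_j^{-b}$ for large $j$.

Give all $e_j$ and $\omega_{jk}$ independent uniform priors. At each $z$, at least one of the weights $\chi(z/\ell_j-k)$ equals one. So $\xi_j(z)$ has the law of $\sigma_j\cos\Omega_j$, and its values at points more than $3\ell_j$ apart in the maximum norm are independent.

In a sample of size $n_j$, all the $Z_i$ are that far apart with probability at least $1-(6/j)^d$. Condition on all prior variables other than $e_j$ and $(\omega_{jk})_k$, and integrate out the latter. On the separation event, the data have the same law for $e_j=0$ and $e_j=1$. The prior mean of

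$$\Pr\big(|T_{n_j}-\partial_x\theta(\tau,x_0)|\ge n_j^{-b}\big)$$

is therefore at least $1/2-o(1)$. By the reverse Fatou lemma, the prior mean of its upper limit is at least $1/2$. Hence some fixed realization satisfies (4.1). The argument also covers randomized estimators.

(ii) Take a law from part (i), and let $A$ exceed in absolute value all the quantiles displayed above. Let $Z^{(1)}$ be the first coordinate of $Z$. With probability $Z^{(1)}/2$, replace $Y$ by an independent variable that equals $-A$ with probability $\tau$ and $A$ otherwise.

Near the $\tau$-th quantile, the new distribution function is $(1-z^{(1)}/2)F+\tau z^{(1)}/2$. That quantile is unchanged, while $\partial_vq(\tau|s,z)$ is divided by $1-z^{(1)}/2$. Any estimator based on the modified data is a randomized estimator based on the original data, so part (i) applies. ■
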